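\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\CR}{\mathsf{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf Tracking a Drifting Objective:\\ Convex Body Chasing at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
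\vspace{-3em}

\begin{abstract}
We determine, up to a factor $\sqrt{\log d}$, how the competitive ratio of Euclidean convex body
chasing depends on the number $T$ of requests. For every $T\ge d$ it is
$\Omega(\min\{d,\sqrt{d\log T/\log d}\})$, so the $O(\min\{d,\sqrt{d\log T}\})$ bound of Argue et al.\
and of Sellke is nearly tight over its whole range. For $\ell_p$ with $p>2$ we prove new bounds on
both sides, within $(\log d)^{1/p}$ of each other. Up to factors polylogarithmic in $d$, we also find
the ratio of every symmetric norm at every horizon $T\ge d$, and of every norm at quasi-polynomial
horizons. The question arises in online inverse linear optimization once the expert's objective
drifts, where the ratio measures how much a learner must revise its estimate per unit of drift.
Regret behaves differently: when each round's shortfall is reported, we show that the optimal regret
is $\Theta(\sqrt d)$ per unit of drift, with no dependence on $T$.
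\end{abstract}

\section{Introduction}\label{sec:intro}

A freight company wants its planning software to reason like its senior dispatcher. Each day she
picks one of several plans, weighing revenue against delay, fuel and driver fatigue. She has never
written her weights down, and they shift with the seasons. The software holds an explicit set of
weights, and whenever these fail to explain her latest decision someone has to change them. Changes
disrupt everything downstream, so the company would like its weights to move little more than hers
do. This is online inverse linear optimization with a drifting objective.

We describe an action by its revenue and $d$ further attributes, that is, by a point of
$\R\times\Ball$, where $\Ball$ is the unit ball of the Euclidean norm $|\cdot|$ on $\R^d$. Revenue has
weight one, which pins down the units of the other weights.

\smallskip
\noindent\textit{Inverse optimization with drift.} Put $u_0=\hat u_0=0$. For $t=1,\dots,T$:
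\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item an adversary fixes hidden weights $u_t\in\R^d$, a nonempty compact menu
      $X_t\subseteq\R\times\Ball$ and an action $x_t\in X_t$ maximizing $\ip{(1,u_t)}{\cdot}$;
\item the learner sees $X_t$, recommends $\hat x_t\in X_t$, and is then shown $x_t$;
\item the learner publishes weights $\hat u_t$ such that $x_t$ maximizes $\ip{(1,\hat u_t)}{\cdot}$
      over $X_t$.
\end{enumerate}
\smallskip

The learner has two costs, its \emph{regret} $R_T$ and its \emph{revision} $M_T$. Both are compared
with the expert's \emph{drift} $P_T$:
\[
  R_T=\sum_{t\le T}\ip{(1,u_t)}{x_t-\hat x_t},\qquad
  M_T=\sum_{t\le T}|\hat u_t-\hat u_{t-1}|,\qquad
  P_T=\sum_{t\le T}|u_t-u_{t-1}| .
\]
With zero revenues and $u_1=u_2=\cdots$, the first two steps are the standard model.

For a fixed expert the horizon is by now known to be harmless. Cai et al.\ \cite{Cai26} gave an
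efficient proper learner whose regret is $O(d)$ for all $T$, and later work reduced this to the optimal
$O(\sqrt d)$. We ask what the horizon costs when the expert moves. For revision this is a question
about convex body chasing, where the known upper bound climbs from about $\sqrt d$ to $d$ as $T$
grows. Our main result is that nearly all of that climb is forced, at every stage.

\paragraph{Reduction to a chasing problem.} The weights allowed in step 3 form a closed convex set
that contains $u_t$. Keeping $M_T$ small is therefore an instance of the following problem of Friedman
and Linial \cite{FL93}, which we state for any normed space $X=(\R^d,\|\cdot\|)$.

\smallskip
\noindent\textit{Convex body chasing.} Start at $\hat u_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item a nonempty closed convex set $K_t$ is requested;
\item the algorithm moves to a point $\hat u_t\in K_t$ and pays $\|\hat u_t-\hat u_{t-1}\|$.
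\end{enumerate}
\smallskip

Let $\ALG$ be the total payment and $\OPT$ the least payment possible in hindsight. We write
$\CR(X,T)$ for the infimum of the $c$ such that some randomized algorithm has $\E\,\ALG\le c\cdot\OPT$
on every fixed sequence of at most $T$ requests. The reduction also runs backwards, since a halfspace
can be requested through a menu of two actions (Section~\ref{sec:inverse}).

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Source & Norm & Lower bound & Upper bound\\
\midrule
Friedman and Linial \cite{FL93} & $\ell_2$ & $\sqrt d$ & ---\\
Bubeck et al.\ \cite{BKLLS} & $\ell_p$, $p\ge2$ & $d^{1-1/p}$ & ---\\
Argue et al.\ \cite{AGGT}, Sellke \cite{Sellke} & $\ell_2$ & --- & $\sqrt{d\ln T}$\\
Sellke \cite{Sellke} & any & --- & $d$\\
Christianson \cite{Christianson} & any & $d$, for unrestricted $T$ & ---\\
\midrule
\textbf{This paper} & any & $\sqrt{d\ln T/\ln d}$ & ---\\
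 & $\ell_p$, $p\ge2$ & $d^{1-1/p}(\ln T/\ln d)^{1/p}$ & $d^{1-1/p}(\ln T)^{1/p}$\\
 & symmetric & $\Gamma(X,T)/\ln d$ & $\Gamma(X,T)\ln^{3/2}d$\\
 & any & $w(X)/\ln^{3/2}d$ & $w(X)\sqrt{\ln T}$\\
\bottomrule
\end{tabular}
\caption{The ratio $\CR(X,T)$ for $T\ge d$, up to absolute constants. Bounds involving $\ln T$ are
capped at $d$. The quantities $\Gamma$ and $w$ are defined in \eqref{eq:Gamma} and \eqref{eq:w}.}
\label{tab:main}
\end{table}

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann} introduced online inverse linear
optimization, and Gollapudi et al.\ \cite{GGKMPS} reduced it to a cutting-plane game. Dewasurendra
obtained regret $O(d)$ by an inefficient rule (see \cite{Cai26}), and Cai et al.\ obtained it by a
variable-metric method. Sakaue \cite{SakaueMMW} reached $O(\sqrt d)$, Gupta et al.\ \cite{Gupta26} did so
deterministically in polynomial time, and Zhou \cite{Zhou} in quadratic time per round. Sakaue
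\cite{SakaueSL} gave small-loss bounds that cover imperfect experts. All of these compare with one
fixed objective.

Friedman and Linial showed that $d$ requests force a Euclidean chasing ratio of $\sqrt d$
(Table~\ref{tab:main}). Bubeck, Lee, Li and Sellke \cite{BLLS} gave the first finite ratio in every
dimension. Argue, Gupta, Guruganesh and Tang \cite{AGGT} and Sellke \cite{Sellke} then proved
$O(\min\{d,\sqrt{d\log T}\})$, building on the use of the Steiner point for nested requests in
\cite{BKLLS}. Nested requests correspond to a fixed expert, and for them the answer in $\ell_2^d$ is
$\Theta(\sqrt d)$ however long the sequence \cite{Nested}. For general requests, Christianson
\cite{Christianson} recently proved that the ratio is $\Omega(d)$ in every norm.

That theorem settles the limit $T\to\infty$. By the upper bound just quoted, however, a Euclidean ratio
of order $d$ takes exponentially many requests. Applying the theorem as a black box inside a subspace
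therefore yields a bound of order at most $\log T$. This leaves room for a ratio of $O(\sqrt d)$ all
the way up to $T=e^{\sqrt d}$, where the upper bound is already $d^{3/4}$.

\subsection{Our Results}\label{sec:results}

We show that the upper bound has the right shape. Throughout, $\lesssim$ hides an absolute constant.

\begin{theorem}\label{thm:main}
For all $T\ge d\ge2$ and $2\le p\le\infty$,
\[
  d^{1-1/p}\,\min\Bigl\{d,\frac{\ln T}{\ln d}\Bigr\}^{1/p}
  \;\lesssim\;\CR(\ell_p^d,T)\;\lesssim\;
  d^{1-1/p}\,\min\{d,\ln T\}^{1/p}.
\]
The lower bound holds when all requests are hyperplanes, and also when all are halfspaces. The upper
bound is attained by a deterministic algorithm that does not know $T$.
\end{theorem}

The upper bound for $p=2$ is that of \cite{AGGT,Sellke}. When $\ln T=d^{\beta}$ with $0<\beta\le1$, the
Euclidean ratio is thus $d^{(1+\beta)/2+o(1)}$, and a ratio of $O(\sqrt d)$ is impossible at any
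superpolynomial horizon. For $p>2$, comparing norms with the Euclidean case would give a factor
$(\ln T)^{1/2}$. The theorem shows that the true exponent is $1/p$.

The long-run ratio is the same in all norms up to constants, but the time needed to reach it depends
on the geometry. Call a norm \emph{symmetric} if it is unchanged by permuting coordinates and flipping
their signs. For such a norm put
\begin{equation}\label{eq:Gamma}
  \phi(s)=\|e_1+\dots+e_s\|,\qquad \Lambda=\min\{d,\lceil\ln 2T\rceil\},\qquad
  \Gamma(X,T)=\frac{d}{\phi(d)}\,\max_{\Lambda\le s\le d}\phi(s)\sqrt{\frac{\Lambda}{s}} .
\end{equation}
For an arbitrary norm with dual $\|\cdot\|_*$, and a standard Gaussian vector $g$, put
\begin{equation}\label{eq:w}
  w(X)=\min\bigl\{\E\|Bg\|_*\ :\ B\text{ invertible},\ |B^{-1}v|\le\|v\|_*\text{ for all }v\bigr\}.
\end{equation}
This is the least Gaussian width of a linear image of the unit ball of $X$ that contains $\Ball$.

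\begin{theorem}\label{thm:norms}
Let $X$ have dimension $d\ge2$ and let $T\ge d$.
\begin{enumerate}
\itemsep0pt
\item[(a)] If $X$ is symmetric, then $\Gamma(X,T)/\ln d\lesssim\CR(X,T)\lesssim\Gamma(X,T)\ln^{3/2}d$.
\item[(b)] For every $X$, $\ w(X)/\ln^{3/2}d\lesssim\CR(X,T)\lesssim w(X)\sqrt{\ln T}$.
\item[(c)] For every $X$, $\ \CR(X,T)\gtrsim\min\{d,\sqrt{d\ln T/\ln d}\}$.
\end{enumerate}
\end{theorem}

For example, $\Gamma=\sqrt{d\Lambda}$ for $\ell_p$ with $p\le2$. For the sum of the $k$ largest
absolute coordinates, $\Gamma=d\min\{1,\sqrt{\Lambda/k}\}$. By (c), no norm is easier than the
Euclidean one by more than $O(\sqrt{\ln d})$, at any horizon.

Section~\ref{sec:inverse} returns to inverse optimization. There Theorem~\ref{thm:main} gives the
optimal revision per unit of drift, and the lower bound survives when the learner is also told each
round's shortfall. With that same feedback we give a randomized learner with
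$\E R_T\le4\sqrt d\;\E P_T$ for all $T$, which is optimal up to the constant. So the horizon makes a
stable explanation of the expert more expensive, but not good recommendations.

\paragraph{What is not proved.} A factor $\sqrt{\ln d}$ remains open in the Euclidean case. We suspect
that the lower bound is the truth, but have no algorithm attaining it. For norms without symmetry, our
bounds match up to polylogarithmic factors only at the two ends of the range of $T$. Our algorithms use
the whole history, and we make no claim of efficiency comparable to \cite{Cai26}.

\paragraph{The adversary.} Split the coordinates into $L$ layers of $m\approx d/L$ each. Request $t$ is
the hyperplane
\begin{equation}\label{eq:request}
  \sum_{k=1}^{L}\pm\,\frac{u_{k,j_k}}{N_{k-1}}\;=\;1,
  \qquad 1=N_0\le N_1\le N_2\le\cdots,
\end{equation}
which involves one coordinate from each layer. Layer $k$ keeps its coordinate and its sign for
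$N_{k-1}$ rounds. It then passes to its next coordinate and draws a fresh sign. A deeper layer thus has
a weaker effect on each request, and keeps it up for proportionally longer.

\paragraph{Analysis idea.} An online algorithm can profit from a sign only until the sign is redrawn.
The coefficients in \eqref{eq:request} make this profit equally small in all layers, and one summation
by parts turns that into a Euclidean cost of $1/\sqrt L$ per request.

The offline solution knows which sign each coordinate will show more often, and leans that way. This
rescales the work left to the earlier layers by a factor between $\frac12$ and $\frac32$, with a slight
bias towards shrinking it. In the maximum norm the leaning itself is nearly free, because it is done
while the earlier layers are moving anyway. If the offline cost per request is $\gamma/m$, there is time
to lean fully within about $1/\gamma$ signs per coordinate, and their majority has bias about
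$\sqrt\gamma$. Each layer therefore maps
\[
  \gamma\;\longmapsto\;\gamma-\Theta(\gamma^{3/2}),
\]
so $L$ layers bring $\gamma$ down to $O(1/L^2)$. The resulting Euclidean ratio is of order
$L\sqrt m\approx\sqrt{dL}$, and the number of requests is $d^{O(L)}$.

\paragraph{Recursions elsewhere.} Gaining a square-root fluctuation at each level of a recursion is a
familiar device for metrical task systems \cite{BKRS}, and it drives the $k$-server lower bound of
Bubeck, Coester and Rabani \cite{BCR}. Our first layer is the cube instance of \cite{FL93}. With one
coordinate per layer, our construction reproves the theorem of \cite{Christianson}, and we claim no
novelty for that case. The trade-off with the horizon comes from wide layers, all of whose coordinates
lean at once. Our upper bounds use Sellke's functional Steiner point \cite{Sellke} with a different
averaging measure. Gaussian Steiner points are used for nested bodies in non-Euclidean domains in
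\cite{MRG,Loginov}, and Laplace perturbations are used for stability in \cite{KV}.

\section{Competitive Ratio on the Layered Instance}\label{sec:lower}

The lower bound of Theorem~\ref{thm:main} comes from one family of random sequences. Fix $m\ge1$ and put
\[
  n_1=1,\qquad n_k=\Bigl\lceil\frac{(k+64)^2}{256}\Bigr\rceil\ \ (k\ge2),\qquad
  N_0=1,\qquad N_k=m\,n_k\,N_{k-1}.
\]
Let $j(i)\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$.

\begin{quote}
\textbf{Instance Layers$(m,L)$.} View $\R^{mL}$ as $L$ layers, each a copy of $\R^m$. For each $k\le L$,
cut $\{1,\dots,N_L\}$ into consecutive \emph{$k$-blocks} of length $N_{k-1}$, and give the $i$-th one an
independent uniform sign $\xi_{k,i}$. If $t$ lies in that block, layer $k$ of the vector $a_t$ is
$\xi_{k,i}\,e_{j(i)}/N_{k-1}$. Request $t$ is $\{u:\ip{a_t}{u}=1\}$.
\end{quote}

Section~\ref{sec:online} bounds the online cost from below, using only $\ip{a_t}{\hat u_t}\ge1$.
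Section~\ref{sec:offline} builds a short offline path that satisfies the equalities. Both arguments
therefore apply to halfspaces as well. Section~\ref{sec:ratio} chooses $m$ and $L$.

\subsection{The online cost}\label{sec:online}

A move at time $t$ affects all later requests, but on average it helps only with those whose signs are
already known.

\begin{lemma}[Online certificate]\label{lem:online}
There are random vectors $v_t$, each with at most one nonzero entry per layer and with
$\|v_t\|_\infty\le1$, such that every deterministic online algorithm with $\ip{a_t}{\hat u_t}\ge1$ for
all $t$ satisfies
\[
  \E\sum_{t\le N_L}\ip{v_t}{\hat u_t-\hat u_{t-1}}\;\ge\;N_L .
\]
\end{lemma}

\begin{proof}
Let $v_t=\E\bigl[\sum_{s\ge t}a_s\mid a_1,\dots,a_t\bigr]$. Fix a layer $k$. The $k$-blocks that start
after $t$ have signs independent of $a_1,\dots,a_t$, so they contribute nothing. The $k$-block containing
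$t$ contributes at most $N_{k-1}$ copies of one vector $\pm e_j/N_{k-1}$. So $v_t$ has the stated form.
Summing the constraints and using $\hat u_0=0$,
\[
  N_L\;\le\;\sum_s\ip{a_s}{\hat u_s}
  \;=\;\sum_t\Bigl\langle\sum_{s\ge t}a_s,\ \hat u_t-\hat u_{t-1}\Bigr\rangle .
\]
The move $\hat u_t-\hat u_{t-1}$ is a function of $a_1,\dots,a_t$, so in expectation the inner sum may be
replaced by $v_t$.
\end{proof}

Lower bounds on cost derived from this lemma extend to randomized algorithms by conditioning on their
coins.

\subsection{The offline tour}\label{sec:offline}

A \emph{tour} is a Lipschitz curve that starts and ends at the origin and meets the requested
hyperplanes in order. In this subsection all lengths are measured in $\|\cdot\|_\infty$. Define radii
$\rho_1=1$ and $\rho_k=\max\{\frac32\rho_{k-1},\frac12N_{k-1}\}$. They satisfy
\begin{equation}\label{eq:rho}
  \rho_k\le 2N_{k-1}.
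\end{equation}
This is immediate for $k\le2$, and follows by induction for $k\ge3$ because then $N_{k-1}\ge18N_{k-2}$.

Layers$(m,1)$ consists of the $m$ requests $u_j=\xi_{1,j}$. Going to that vertex of the cube and back is a
tour of length $2$ within radius $\rho_1$. The next lemma adds a layer.

\begin{lemma}[Adding a layer]\label{lem:step}
Let $k\ge2$. Suppose that every outcome of Layers$(m,k-1)$ has a tour within radius $\rho_{k-1}$, and
that these tours have expected length $\ell$. Then every outcome of Layers$(m,k)$ has a tour within
radius $\rho_k$, and these have expected length at most
\[
  (1-\varepsilon_k)\,mn_k\ell+\varepsilon_kN_{k-1}+\rho_{k-1},
  \qquad\text{where }\varepsilon_k=\frac1{\sqrt{8n_k}} .
\]
\end{lemma}

\begin{proof}
Write $N=N_{k-1}$, $n=n_k$ and $\xi_i=\xi_{k,i}$. There are $mn$ $k$-blocks. Each contains a multiple of
$m$ blocks of every earlier layer, so on the first $k-1$ layers they are independent copies of
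Layers$(m,k-1)$. In block $i$, an old request $\ip{a}{y}=1$ has become
\begin{equation}\label{eq:lifted}
  \ip{a}{y}+\xi_iz_{j(i)}/N=1,\qquad (y,z)\in\R^{m(k-1)}\times\R^m .
\end{equation}
Concatenate the tours of the copies and parametrize the result by arclength, as $y(s)$ for
$0\le s\le S$. Let $I_i$ be the interval occupied by copy $i$. Then $\E S=mn\ell$, and $y$ and the $I_i$
are independent of the signs $\xi_i$.

\emph{The new tour.} Let $\varphi(s)=\frac12\min\{s,\,S-s,\,N\}$. For a vector $\sigma\in\{\pm1\}^m$ to
be chosen, consider the curve
\[
  s\;\longmapsto\;\bigl(f(s)\,y(s),\ \varphi(s)\,\sigma\bigr),\qquad
  f(s)=1-\xi_i\sigma_{j(i)}\varphi(s)/N\quad\text{for }s\in I_i .
\]
The factor $f$ jumps only at endpoints of the $I_i$, where $y=0$, so the curve is continuous. It starts
and ends at the origin. Whenever $s\in I_i$ and $\ip{a}{y(s)}=1$, it satisfies \eqref{eq:lifted}. Hence
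it is a tour. Since $0\le\varphi\le N/2$ we have $\frac12\le f\le\frac32$, and it stays within radius
$\rho_k$.

\emph{Its length.} The first component has speed at most $f+\rho_{k-1}|\varphi'|/N$. The second has speed
$|\varphi'|\le\frac12\le f$, so in the maximum norm it adds nothing to this bound. Put
$\Phi_i=\int_{I_i}\varphi$. As $\int|\varphi'|\le N$, the length is at most
\[
  S-\frac1N\sum_{j=1}^m\sigma_j\!\!\sum_{i:\,j(i)=j}\!\!\xi_i\Phi_i+\rho_{k-1}.
\]
Choose each $\sigma_j$ to be the sign of its inner sum. That sum has $n$ terms. Condition on the copies.
Khintchine's inequality, with the constant $1/\sqrt2$ of \cite{Szarek}, and then Cauchy--Schwarz give
\[
  \E\,\Bigl|\sum_{i:\,j(i)=j}\xi_i\Phi_i\Bigr|
  \;\ge\;\Bigl(\frac12\sum_{i:\,j(i)=j}\Phi_i^2\Bigr)^{1/2}
  \;\ge\;\frac1{\sqrt{2n}}\sum_{i:\,j(i)=j}\Phi_i .
\]
Moreover $\sum_i\Phi_i=\int_0^S\varphi\ge\frac N2(S-N)$. Indeed, equality holds if $S\ge2N$, and otherwise
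the integral is $S^2/8$, which is larger by $(S-2N)^2/8$. The conditional expected length is thus at
most $S-\varepsilon_k(S-N)+\rho_{k-1}$. Now average over the copies.
\end{proof}

The numbers $n_k$ were chosen so that these savings compound to a factor of order $L^2$.

\begin{lemma}[Short tours]\label{lem:tour}
Layers$(m,L)$ has tours of expected length at most $10^4\,N_L/(mL^2)$.
\end{lemma}

\begin{proof}
Let $\gamma_kN_k/m$ be the expected length of the tours built for Layers$(m,k)$, so that $\gamma_1=2$.
Dividing the bound of Lemma~\ref{lem:step} by $N_k/m=n_kN_{k-1}$ and using \eqref{eq:rho},
\[
  \gamma_k\;\le\;(1-\varepsilon_k)\gamma_{k-1}+\frac{\varepsilon_k+2/n_{k-1}}{n_k}.
\]
We show that $\gamma_k\le A/(k+64)^2$ with $A=10^4$. This holds for $k=1$. It holds for $k=2$ because
$n_2=18$ and $\gamma_2\le2+\frac3{18}<A/66^2$.

Let $k\ge3$ and $r=k+64$. From $r^2/256\le n_k\le r^2/128$ we get $4/r\le\varepsilon_k\le4\sqrt2/r$.
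Also $n_{k-1}\ge(r-1)^2/256\ge r/4$, so $1/n_{k-1}\le\varepsilon_k$. The additive term is therefore at
most $3\varepsilon_k/n_k=24\varepsilon_k^3\le A/r^3$. Since $1-\varepsilon_k\le1-3/r\le(1-1/r)^3$,
\[
  \gamma_k\;\le\;\Bigl(1-\frac1r\Bigr)^3\frac{A}{(r-1)^2}+\frac A{r^3}\;=\;\frac A{r^2}.\qedhere
\]
\end{proof}

\subsection{The lower bound}\label{sec:ratio}

Each layer multiplies the length of the sequence by a polynomial in $d$, and we take as many layers as
the horizon allows. Given $T\ge d\ge2$, put
\begin{equation}\label{eq:L}
  L=\min\Bigl\{d,\ \Bigl\lfloor\frac{\log_dT+7}{8}\Bigr\rfloor\Bigr\}.
\end{equation}
Then $L\ge1$ and $L\ge\min\{d,\frac1{16}\log_dT\}$. With $\Lambda$ as in \eqref{eq:Gamma}, we also have
$\Lambda/(64\ln d)\le L\le\Lambda$. If $mL\le d$, then $N_1\le d$ and $mn_k\le34mL^2\le34d^2\le d^8$ for
$2\le k\le L$. Hence $N_L\le d^{8L-7}\le T$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
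Take $m=\lfloor d/L\rfloor\ge d/(2L)$ and play Layers$(m,L)$ on the first $mL$ coordinates. The vectors
$v_t$ of Lemma~\ref{lem:online} have dual norm at most $L^{1-1/p}$, and
$\|\cdot\|_p\le(mL)^{1/p}\|\cdot\|_\infty$ on $\R^{mL}$. With Lemma~\ref{lem:tour} this gives
\[
  \E\,\ALG\;\ge\;\frac{N_L}{L^{1-1/p}},\qquad
  \E\,\OPT\;\le\;10^4\,(mL)^{1/p}\,\frac{N_L}{mL^2}.
\]
A $c$-competitive algorithm has $\E\,\ALG\le c\,\E\,\OPT$. Therefore
$c\ge10^{-4}m^{1-1/p}L\ge\frac12\,10^{-4}d^{1-1/p}L^{1/p}$.
\end{proof}

\begin{remark}[The source of the $\ln d$]
A layer must run through all $m$ of its coordinates, about $k^2$ times each, before the next layer
redraws its sign. Each layer thus uses up $\Theta(\ln d)$ of the budget $\ln T$. This is the only loss
of more than a constant relative to the upper bound.
\end{remark}

\section{Further Properties}\label{sec:further}

Section~\ref{sec:upper} derives a chasing algorithm from any sufficiently regular probability density,
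and completes the proof of Theorem~\ref{thm:main}. Sections~\ref{sec:symmetric} and~\ref{sec:arbitrary}
prove Theorem~\ref{thm:norms}. We repeatedly use the standard bound
\begin{equation}\label{eq:max}
  \E\max_{t\le T}|\ip{v_t}{\eta}|\;\le\;\sqrt{2\ln2T}\,\max_t|v_t|,
\end{equation}
valid when $\eta$ is a standard Gaussian vector or a vector of independent uniform signs.

\subsection{Upper bound}\label{sec:upper}

Following \cite{Sellke}, define for $\|\theta\|_*\le1$ the conjugate work function
\begin{equation}\label{eq:h}
  h_t(\theta)=\inf\Bigl\{\sum_{s\le t}\|y_s-y_{s-1}\|-\ip{\theta}{y_t}\ :\ y_0=0,\ y_s\in K_s\Bigr\}.
\end{equation}
It is concave in $\theta$. Because $|\ip{\theta}{y}|\le\|y\|$, it satisfies
$0=h_0\le h_1\le\dots\le h_T\le2\,\OPT$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\theta$ have density $e^{-V}$ on $\R^d$, with $V$ locally Lipschitz, and suppose that
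\[
  D=\E\|\theta\|_*\qquad\text{and}\qquad
  G=\sup_{\|v_1\|_*,\dots,\|v_T\|_*\le1}\E\max_{t\le T}\bigl|\ip{v_t}{\nabla V(\theta)}\bigr|
\]
are finite. Then a deterministic algorithm, depending on $V$ but not on $T$, has
$\ALG\le(8DG+4)\,\OPT$.
\end{lemma}

\begin{proof}
Dilating $\theta$ does not change $DG$, so assume $D=\frac12$. Consider the probability density
$\nu=e^{-V}(1-\|\cdot\|_*)_+/Z$, whose normalizer satisfies $Z\ge1-D=\frac12$. The algorithm plays
$\hat u_t=-\int\nu\,\nabla h_t$.

For $\|\theta\|_*<1$, a path of length $\lambda$ has objective at least $(1-\|\theta\|_*)\lambda$ in
\eqref{eq:h}. So the infimum is attained, at an endpoint $y_t\in K_t$ of norm at most
$2\,\OPT/(1-\|\theta\|_*)$. Wherever $h_t$ is differentiable, which is almost everywhere, this endpoint
equals $-\nabla h_t(\theta)$. Thus $\nu\nabla h_t$ is bounded, and $\hat u_t\in K_t$ because it is an
average of points of $K_t$. The product $\nu h_t$ is Lipschitz and tends to zero at the boundary of the
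dual ball. Its gradient therefore integrates to zero, which gives $\hat u_t=\int h_t\nabla\nu$.

Choose dual unit vectors $v_t$ with $\ip{v_t}{\hat u_t-\hat u_{t-1}}=\|\hat u_t-\hat u_{t-1}\|$. The
increments $h_t-h_{t-1}$ are nonnegative and sum to at most $2\,\OPT$, so
\[
  \ALG=\int\sum_t(h_t-h_{t-1})\ip{v_t}{\nabla\nu}
  \;\le\;2\,\OPT\int\max_t|\ip{v_t}{\nabla\nu}|
  \;\le\;2\,\OPT\cdot\frac{G+1}{Z}.
\]
In the last step we used that $(1-\|\cdot\|_*)_+$ is at most $1$ and has slope at most $1$ along each
$v_t$. The right side is at most $(4G+4)\OPT=(8DG+4)\OPT$.
\end{proof}

We apply the lemma with independent Laplace coordinates, that is, with $V=\|\cdot\|_1$ up to a constant.
Then $\nabla V(\theta)$ is a vector of independent uniform signs. Let $v^\downarrow$ list the absolute
entries of $v$ in decreasing order. We bound the contribution of the $\Lambda$ largest entries trivially,
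and that of the others, if there are any, by \eqref{eq:max}. This gives
\begin{equation}\label{eq:G}
  G\;\le\;\sup_{\|v\|_*\le1}\sum_{s\le\Lambda}v^\downarrow_s
  \;+\;\sqrt{2\Lambda}\,\sup_{\|v\|_*\le1}\Bigl(\sum_{s>\Lambda}(v_s^\downarrow)^2\Bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $q\le2$ be the exponent conjugate to $p$. Then $D\le(d\,\E|\theta_1|^q)^{1/q}\le\sqrt2\,d^{1/q}$. If
$\|v\|_q\le1$, the first sum in \eqref{eq:G} is at most $\Lambda^{1/p}$. The remaining entries are at most
$\Lambda^{-1/q}$, so their squares sum to at most $\Lambda^{1-2/q}$. Hence $G\le(1+\sqrt2)\Lambda^{1/p}$,
and the ratio is at most $32\,d^{1-1/p}\Lambda^{1/p}$.
\end{proof}

\subsection{Symmetric Norms}\label{sec:symmetric}

In a general symmetric norm, the most expensive moves need not be along coordinate axes. We therefore
spread each coordinate of the layered instance over several actual coordinates. We use three standard
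facts: symmetric norms and their duals are monotone in the absolute values of the entries, $\phi$ is
subadditive, and $\|e_1+\dots+e_s\|_*=s/\phi(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:norms}(a)]
Let $s\in[\Lambda,d]$ attain the maximum in \eqref{eq:Gamma}, and put $\mu=\phi(s)/\sqrt s$. Thus
$\Gamma=d\mu\sqrt\Lambda/\phi(d)\ge1$.

\emph{Upper bound.} For Laplace coordinates,
$D\le\E\|\theta\|_\infty\cdot d/\phi(d)\le(1+\ln d)\,d/\phi(d)$. If $\|v\|_*\le1$, then
$v_1^\downarrow+\dots+v_i^\downarrow\le\phi(i)$ for every $i$. So the first sum in \eqref{eq:G} is at most
$\mu\sqrt\Lambda$, and $v_i^\downarrow\le\phi(i)/i\le\mu/\sqrt i$ for $i>\Lambda$. Hence
$G\le\mu\sqrt\Lambda\,(1+\sqrt{2\ln d})$, and Lemma~\ref{lem:smooth} gives the claim.

\emph{Lower bound.} Take $L$ from \eqref{eq:L}, so that $L\le\Lambda\le s$. Let $r$ be the largest power of
two with $rL\le s$, and let $m=r\lfloor d/(rL)\rfloor$. Then $\phi(rL)\ge\phi(s)/2$ and $d/2\le mL\le d$.

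Define a random linear map $F:\R^d\to\R^{mL}$ as follows. It keeps the first $mL$ coordinates, applies an
$r\times r$ Hadamard matrix with entries $\pm1$ to each consecutive group of $r$, and multiplies each
output by an independent uniform sign. Note that $FF^\top=rI$. The adversary announces $F$ and requests the
hyperplanes $\{u:\ip{a_t}{Fu}=1\}$, with $a_t$ drawn independently of $F$ from Layers$(m,L)$.

The points $F\hat u_t$ form an online solution of Layers$(m,L)$. Each layer consists of whole groups, so
for the vectors of Lemma~\ref{lem:online}, $F^\top v_t$ has at most $rL$ nonzero entries, all in $[-1,1]$.
Its dual norm is therefore at most $rL/\phi(rL)$, and
\[
  \E\,\ALG\;\ge\;N_L\,\phi(rL)/(rL).
\]
Conversely, $y\mapsto F^\top y/r$ turns an offline solution of Layers$(m,L)$ into one for the new
requests. For a fixed increment $\Delta$, each entry of $F^\top\Delta/r$ is zero or a randomly signed sum
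of $r$ numbers of size at most $\|\Delta\|_\infty/r$. By \eqref{eq:max},
$\E\|F^\top\Delta/r\|\le\phi(d)\,\|\Delta\|_\infty\sqrt{2\ln(2d)/r}$. Together with Lemma~\ref{lem:tour},
\[
  \CR(X,T)\;\ge\;\frac{mL\,\phi(rL)}{10^4\,\phi(d)\sqrt{2r\ln2d}}
  \;\gtrsim\;\frac{d\,\mu\sqrt L}{\phi(d)\sqrt{\ln d}}
  \;\gtrsim\;\frac{\Gamma}{\ln d},
\]
where we used $r\le s/L$ and $L\ge\Lambda/(64\ln d)$.
\end{proof}

\subsection{Arbitrary Norms}\label{sec:arbitrary}

We need two results from the local theory of Banach spaces. In both, $X$ is any $d$-dimensional normed
space and $C$ is an absolute constant.
\begin{itemize}
\itemsep2pt
\item \emph{Milman's quotient-of-subspace theorem} \cite{Milman}. There are a subspace $E\subseteq X$, an
integer $n\ge d/2$ and a linear map $Q:E\to\R^n$ such that $|Qu|\le\|u\|$ on $E$, and every $y\in\R^n$ has a
preimage of norm at most $C|y|$.
\item \emph{Pisier's $K$-convexity bound} \cite[Chapter 2]{Pisier}. If $\psi:\R^d\to X$ is measurable with
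$\|\psi\|\le1$, and $M=\E[\psi(g)g^\top]$, then $\E\|Mg\|\le C\ln(d+1)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:norms}(c)]
Given Euclidean requests $K_t\subseteq\R^n$, request $Q^{-1}(K_t)\subseteq E$. Applying $Q$ to an online
solution does not increase its cost. Lifting the increments of an offline solution multiplies its cost by
at most $C$. Hence $\CR(X,T)\ge\CR(\ell_2^n,T)/C$, and Theorem~\ref{thm:main} applies. (If $n=1$ then $d=2$,
and the claim is trivial.)
\end{proof}

For part (b), the optimality conditions of \eqref{eq:w} supply the hard instance.

\begin{proof}[Proof of Theorem~\ref{thm:norms}(b)]
The minimum in \eqref{eq:w} is attained, because the feasible set is closed and the objective is a norm on
matrices. After a change of coordinates we may assume that it is attained at $B=I$. Write $w=w(X)$. The
upper bound is Lemma~\ref{lem:smooth} with $\theta=g$: here $D=w\ge\sqrt{2/\pi}$, and $G\le\sqrt{2\ln2T}$ by
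\eqref{eq:max}.

\emph{Optimality conditions.} The function $B\mapsto\E\|Bg\|_*\cdot\max_{\|v\|_*\le1}|B^{-1}v|$ is
invariant under scaling, and it takes its minimum value $w$ at $I$. In particular the compact set
$U=\{v:\|v\|_*=|v|=1\}$ is nonempty. Let $\psi$ be the gradient of $\|\cdot\|_*$, which exists and has
$\|\psi\|=1$ almost everywhere, and let $M=\E[\psi(g)g^\top]$. The one-sided derivative at $I$ in the
direction of any matrix $H$ is nonnegative:
\[
  \tr(H^\top M)-w\,\min_{v\in U}v^\top Hv\;\ge\;0 .
\]
By separation, $M=w\Pi$ for some $\Pi$ in the convex hull of $\{vv^\top:v\in U\}$. The eigenvalues
$\pi_1\ge\dots\ge\pi_d\ge0$ of $\Pi$ sum to $1$.

\emph{The instance.} For $t=1,\dots,d$, let $Q_t$ be the orthogonal projection onto the orthogonal
complement of $Mv_1,\dots,Mv_{t-1}$, and choose $v_t\in U$ to maximize $|Q_tMv_t|$. The kernel of $Q_t$ has
dimension less than $t$, so
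\[
  |Q_tMv_t|^2\;\ge\;\tr(Q_tM\Pi M)\;=\;w^2\tr(Q_t\Pi^3)\;\ge\;w^2\sum_{i\ge t}\pi_i^3 .
\]
Draw $g$, and let request $t$ be the hyperplane $\{u:\ip{v_t}{u}=\ip{v_t}{Mg}\}$. All requests contain
$Mg$, so Pisier's bound gives $\E\,\OPT\le C\ln(d+1)$.

\emph{The online cost.} Given the earlier requests, $\ip{v_t}{Mg}$ is Gaussian with standard deviation
$|Q_tMv_t|$. Since $\|v_t\|_*=1$, step $t$ costs at least $|\ip{v_t}{Mg-\hat u_{t-1}}|$, whose expectation is
at least $\sqrt{2/\pi}\,|Q_tMv_t|$.

For $0\le j\le\log_2d$, let $b_j$ be the sum of the $\pi_i$ with $2^j\le i<2^{j+1}$. The cubes of these
eigenvalues sum to at least $b_j^3/4^j$. There are at least $2^{j-1}$ integers $t$ in $(2^{j-1},2^j]$, and
each of them has $|Q_tMv_t|\ge w\,b_j^{3/2}/2^j$. As $\sum_jb_j=1$,
\[
  \E\,\ALG\;\gtrsim\;w\sum_jb_j^{3/2}\;\ge\;\frac{w}{\sqrt{1+\log_2d}} .
\]
Dividing by the bound on $\E\,\OPT$ finishes the proof.
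\end{proof}

\section{Application to Inverse Optimization}\label{sec:inverse}

We return to the protocol of Section~\ref{sec:intro}. Say that \emph{shortfalls are reported} if the learner
is told $r_t=\ip{(1,u_t)}{x_t-\hat x_t}$ along with $x_t$. This is the richer feedback studied for a fixed
target in \cite[Section~3.1]{Cai26}. It does not help with revision.

\begin{corollary}\label{cor:revision}
Let $T\ge d\ge2$. A deterministic learner guarantees $M_T\lesssim\min\{d,\sqrt{d\ln T}\}\,P_T$. For every
learner, even with reported shortfalls, there is a sequence of weights and two-action menus with $P_T>0$ on
which $\E M_T\gtrsim\min\{d,\sqrt{d\ln T/\ln d}\}\,P_T$.
\end{corollary}

\begin{proof}
For the upper bound, chase the sets of weights allowed in step 3. They contain the $u_t$, so $\OPT\le P_T$.

For the lower bound, take the instance of Section~\ref{sec:ratio} with $p=2$, and let $y_t$ be its offline
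solution. Offer the menu $\{0,(-1,a_t)/|a_t|\}$ and put $u_t=2y_t$. The second action has value $1/|a_t|>0$.
So the expert takes it, and all feedback is determined by the $a_t$ and the learner's own choices. Step 3 forces
$\ip{a_t}{\hat u_t}\ge1$. The learner is therefore chasing these halfspaces, while $P_T$ is twice the cost of
the path $y_t$. The claim holds on average over the instance, hence for some outcome.
\end{proof}

Regret escapes this lower bound. The learner below predicts each comparison separately, and its predictions
need not come from any one vector of weights. It is thus improper in the sense of \cite{Cai26}.

\begin{theorem}\label{thm:regret}
With reported shortfalls, there is a randomized learner such that $\E R_T\le4\sqrt d\;\E P_T$ for every $T$ and
every adversary, including one that adapts to earlier rounds. No learner can guarantee a factor below
$\frac12\sqrt d$.
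\end{theorem}

The proof uses a reflection argument in the spirit of \cite{AGGT}. The recommendation is drawn from an
equilibrium of an antisymmetric game, like the von Neumann winner of \cite{Dudik}; the learner of
\cite{SakaueMMW} also samples its action from the solution of a linear program.

\begin{proof}
We may assume that the adversary is deterministic. Write $x_t-\hat x_t=(b_t,\delta_t)$, so $|\delta_t|\le2$.
The report reveals the set $K_t=\{u:\ip{\delta_t}{u}=r_t-b_t\}$, which contains $u_t$. Let $h_t$ be the function
\eqref{eq:h} for these sets and the Euclidean norm. For $\theta$ uniform on the unit sphere, put
$\bar h_t=\E_\theta h_t(\theta)$ and $\kappa=\E_\theta|\theta_1|\ge\sqrt{2/(\pi d)}$. The expert's own path shows
that $h_T(\theta)\le P_T-\ip{\theta}{u_T}$, so
\begin{equation}\label{eq:hbar}
  0=\bar h_0\le\bar h_1\le\dots\le\bar h_T\le P_T .
\end{equation}

\emph{Predictions.} In round $t$, predict the value of a difference of actions $(b,\delta)$ by
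\[
  \hat r_t(b,\delta)=b-\frac{|\delta|}{\kappa}\,\E_\theta\bigl[h_{t-1}(\theta)\sgn\ip{\theta}{\delta}\bigr].
\]
This function is odd, and it is continuous by dominated convergence. We claim that
\begin{equation}\label{eq:gain}
  |r_t-\hat r_t(b_t,\delta_t)|\;\le\;\frac2\kappa\,(\bar h_t-\bar h_{t-1}).
\end{equation}
The left side is zero if $\delta_t=0$. Otherwise put $v=\delta_t/|\delta_t|$ and $c=\ip{v}{u_t}$, and let
$\theta'=\theta-2\ip{\theta}{v}v$ be the reflection of $\theta$. Every $y\in K_t$ has
$\ip{\theta}{y}=\ip{\theta'}{y}+2c\ip{\theta}{v}$, so $h_t(\theta)=h_t(\theta')-2c\ip{\theta}{v}$. Since
$h_t\ge h_{t-1}$, it follows that $h_t-h_{t-1}\ge\max\{\Delta,0\}$, where
\[
  \Delta(\theta)=h_{t-1}(\theta')-h_{t-1}(\theta)-2c\ip{\theta}{v}.
\]
The reflection preserves the law of $\theta$ and changes the sign of $\Delta$. Hence
\[
  \bar h_t-\bar h_{t-1}\;\ge\;\tfrac12\E_\theta|\Delta|
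  \;\ge\;\tfrac12\bigl|\E_\theta[\Delta\sgn\ip{\theta}{v}]\bigr|
  \;=\;\bigl|\kappa c+\E_\theta[h_{t-1}(\theta)\sgn\ip{\theta}{v}]\bigr| .
\]
Multiplying by $|\delta_t|/\kappa\le2/\kappa$ proves \eqref{eq:gain}.

\emph{Recommendations.} Draw $\hat x_t$ from a finitely supported distribution on $X_t$ such that
\[
  \E_{\hat x_t}\,\hat r_t(x-\hat x_t)\;\le\;2^{-t}\,\bar h_{t-1}\qquad\text{for every }x\in X_t .
\]
Such a distribution exists. If $\bar h_{t-1}=0$, then $\hat r_t(b,\delta)=b$ and an action of largest revenue
will do. Otherwise, restrict the payoff $\hat r_t(x-\hat x)$ to a finite net of $X_t$. This matrix game is
antisymmetric, so its value is zero. By uniform continuity, an optimal strategy on a fine enough net has the
required property.

The action $x_t$ is fixed before the draw, so we may take $x=x_t$. Summing over $t$ and using \eqref{eq:hbar}
and \eqref{eq:gain},
\[
  \E R_T\;\le\;\Bigl(1+\frac2\kappa\Bigr)\E P_T\;\le\;(1+\sqrt{2\pi d})\,\E P_T\;\le\;4\sqrt d\;\E P_T .
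\]

\emph{Lower bound.} We repeat the instance of \cite{SakaueONS}. Every $d$ rounds, redraw the weights uniformly
from $\{\pm1/\sqrt d\}^d$, and offer $\{(0,\pm e_i)\}$ in the $i$-th of these rounds. Each recommendation is wrong
with probability $\frac12$, and then costs $2/\sqrt d$. Each period of $d$ rounds thus adds $\sqrt d$ to the
expected regret and at most $2$ to the drift.
\end{proof}

\end{document}
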